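# A Short Proof that Softmax Attention is an Optimal In-context Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer can detect symbols sent over an unknown wireless channel by treating the pilots as in-context examples. For constant-modulus signals in Gaussian noise, Kunde et al. (2025) proved that a single-layer softmax attention transformer (SAT) does this optimally as the prompt grows. With the inverse noise covariance as its weight matrix, the SAT converges to the true posterior. Moreover, the limiting training loss is convex, and this matrix minimizes it. We give a shorter proof of these three statements under the same hypotheses. The first follows from one application of the strong law of large numbers. The other two follow from a single pointwise inequality, obtained by centering the logits and using $e^t\ge 1+t$. The proof needs no derivatives and no information inequalities, and its equality case identifies all minimizers of the loss.

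## 1 INTRODUCTION

Transformers (Vaswani et al., 2017) can solve a new task from examples placed in their prompt, an ability called *in-context learning* (Brown et al., 2020). Much of its theory concerns regression (Garg et al., 2022; Zhang et al., 2024). Kunde et al. (2025) studied an inverse problem from wireless communication, which they named **in-context estimation (ICE)**. A receiver sees known pilot symbols together with their noisy images under an unknown channel, and must infer the symbol behind one further observation. Their main result, stated in their Theorems 3, 5 and 6, is the following.

> *For a time-invariant channel, unit-modulus signals and Gaussian noise of covariance $\Sigma$, the SAT with weight matrix $\Sigma^{-1}$ converges almost surely to the posterior of a receiver that knows the channel. The asymptotic cross-entropy loss is convex in the weight matrix and attains its global minimum at $\Sigma^{-1}$.*

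Their proof has three separate parts. For convergence, it splits the prompt into random classes and takes limits of the class sizes and of the averages within classes. For convexity, it differentiates the log-sum-exp function and invokes the log-sum inequality. For minimality, it decomposes the loss into a conditional entropy and a Kullback–Leibler (KL) divergence. The closest later work is by Gabet et al. (2026), who compute the long-prompt limit of attention on Gaussian mixtures. Appendix A discusses this and other sources.

Our starting point is that a softmax is unchanged when a constant is added to its logits. Any change in the logits may therefore be taken to have mean zero under the current output. The inequality $e^t\ge1+t$ then shows that the normalizing constant cannot decrease. This fact gives both convexity and minimality.

Our contributions are as follows:

- We prove the three statements in full in Section 3. The proof does not partition the prompt, and it replaces both arguments about the loss with one short lemma (Lemma 4).
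- The same lemma shows that every minimizer of the loss yields the true posterior. It also determines exactly when the minimizer is unique (Appendix B).

## 2 PROBLEM FORMULATION

**Notation.** Let $[S]=\{0,\dots,S-1\}$, and let $\mathbf e_i$, $i\in[S]$, be the standard basis of $\mathbb R^S$. The *real form* of $\tilde{\mathbf v}\in\mathbb C^d$ is $\mathbf v=(\operatorname{Re}\tilde{\mathbf v},\operatorname{Im}\tilde{\mathbf v})\in\mathbb R^{2d}$. We write $a_i\propto b_i$ if $a_i=cb_i$ for some $c>0$ that does not depend on $i$. Proportional probability vectors are equal.

**Definition 1 (In-Context Estimation).** A symbol $s_n\in[S]$ is sent as the signal $\tilde x_{s_n}\in\mathbb C$ through an unknown channel $\tilde{\mathbf h}\in\mathbb C^d$. The receiver observes
$$
\tilde{\mathbf y}_n=\tilde{\mathbf h}\,\tilde x_{s_n}+\tilde{\mathbf z}_n,\qquad n\in\{q,0,1,2,\dots\},
$$
where $\tilde{\mathbf z}_n$ is noise and $q$ marks the query. The task is to estimate the posterior of $s_q$ from the examples $(\mathbf y_n,s_n)_{n\in[N]}$ and the query $\mathbf y_q$.

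We abbreviate $\mathbf y_q$ to $\mathbf y$. Let $\boldsymbol\mu_i$ be the real form of $\tilde{\mathbf h}\tilde x_i$, which Kunde et al. write as $\mathbf H\mathbf x_i$. The model becomes
$$
\mathbf y_n=\boldsymbol\mu_{s_n}+\mathbf z_n .
$$

**The strong law.** The only limit theorem needed in Section 3 is the following (Durrett, 2019, Section 2.4). If $X_0,X_1,\dots$ are i.i.d. and nonnegative, then $\frac1N\sum_{n\in[N]}X_n\to\mathbb E X_0\in[0,\infty]$ almost surely.

## 3 OPTIMALITY OF A SINGLE SOFTMAX ATTENTION LAYER

We work under the hypotheses of Kunde et al.

**Assumption 2.** The channel, the symbols and the noise vectors are mutually independent, and:

(i) The channel $\tilde{\mathbf h}$ is constant within a prompt. Its law is arbitrary, and may be a mixture over a latent context.

(ii) Each symbol has law $\rho$. The signals $\tilde x_i$ are distinct and satisfy $|\tilde x_i|=1$.

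(iii) Each noise vector has law $\mathcal{CN}(\mathbf 0,\tilde\Sigma)$, with $\tilde\Sigma$ real and positive definite. Equivalently, $\mathbf z_n\sim\mathcal N(\mathbf 0,\Sigma)$ with $\Sigma=\frac12\operatorname{diag}(\tilde\Sigma,\tilde\Sigma)$.

A symbol with $\rho_i=0$ almost surely never occurs, and both the SAT and the posterior give it probability zero. We discard such symbols. For $\mathbf W\in\mathbb R^{2d\times2d}$, define the strictly positive probability vector $p(\mathbf W)$ by
$$
p_i(\mathbf W)\propto\rho_i\exp(\mathbf y^T\mathbf W\boldsymbol\mu_i). \tag{1}
$$
It depends on $(\mathbf h,\mathbf y)$, which we suppress in the notation.

**Lemma 1.** *The true posterior is $\mathbb P[s_q=i\mid\mathbf h,\mathbf y]=p_i(\Sigma^{-1})$.*

*Proof.* The energy $\boldsymbol\mu_i^T\Sigma^{-1}\boldsymbol\mu_i=2(\tilde{\mathbf h}\tilde x_i)^*\tilde\Sigma^{-1}(\tilde{\mathbf h}\tilde x_i)=2\tilde{\mathbf h}^*\tilde\Sigma^{-1}\tilde{\mathbf h}$ does not depend on $i$. By Bayes' rule,
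$$
\mathbb P[s_q=i\mid\mathbf h,\mathbf y]\propto\rho_i\,e^{-\frac12(\mathbf y-\boldsymbol\mu_i)^T\Sigma^{-1}(\mathbf y-\boldsymbol\mu_i)}\propto\rho_i\,e^{\mathbf y^T\Sigma^{-1}\boldsymbol\mu_i}.\qquad\square
$$

In the SAT of Kunde et al., the query token $(\mathbf y,\mathbf 0)$ attends to the example tokens $(\mathbf y_n,\mathbf e_{s_n})$. The query and key matrices $\mathbf W_Q,\mathbf W_K$ act on the first block, and the value matrix extracts the second. With $\mathbf W=\mathbf W_Q^T\mathbf W_K$, the output is
$$
p_i^N(\mathbf W)=\frac{\sum_{n\in[N]}\mathbb I[s_n=i]\exp(\mathbf y^T\mathbf W\mathbf y_n)}{\sum_{n\in[N]}\exp(\mathbf y^T\mathbf W\mathbf y_n)}. \tag{2}
$$

**Lemma 2.** *For every $\mathbf W$ and every value of $(\mathbf h,\mathbf y)$, we have $p^N(\mathbf W)\to p(\mathbf W)$ almost surely.*

*Proof.* Fix $(\mathbf h,\mathbf y)$. The pairs $(s_n,\mathbf z_n)$, $n\ge0$, remain i.i.d., with $s_n$ independent of $\mathbf z_n$. The strong law gives, almost surely,
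$$
p_i^N(\mathbf W)\propto\frac1N\sum_{n\in[N]}\mathbb I[s_n=i]\,e^{\mathbf y^T\mathbf W(\boldsymbol\mu_i+\mathbf z_n)}\;\longrightarrow\;\rho_i\,e^{\mathbf y^T\mathbf W\boldsymbol\mu_i}\,\mathbb E_{\mathbf z_0}\big[e^{\mathbf y^T\mathbf W\mathbf z_0}\big].
$$
The last factor is positive, and it is finite because $\mathbf z_0$ is Gaussian. It does not depend on $i$, so it cancels on normalization. $\square$

**Theorem 3 (Expressivity).** *For every $i\in[S]$, almost surely,*
$$
\lim_{N\to\infty}p_i^N(\Sigma^{-1})=\mathbb P[s_q=i\mid\mathbf h,\mathbf y].
$$

*Proof.* Combine Lemma 1 with Lemma 2 at $\mathbf W=\Sigma^{-1}$. $\square$

We next consider training. The empirical loss $\mathcal L_{T,N}(\mathbf W)$ is the average of $-\log p^N_{s_q}(\mathbf W)$ over $T$ i.i.d. prompts of length $N$. Put $\ell_i(\mathbf W)=-\log p_i(\mathbf W)\ge0$. For each $\mathbf W$, the asymptotic loss is almost surely
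$$
\mathcal L(\mathbf W)\triangleq\lim_{T\to\infty}\lim_{N\to\infty}\mathcal L_{T,N}(\mathbf W)=\mathbb E\big[\ell_{s_q}(\mathbf W)\big]\in[0,\infty]. \tag{3}
$$
The inner limit follows from Lemma 2 and the positivity of $p(\mathbf W)$. The outer limit is the strong law. We allow the value $\infty$ because Assumption 2 puts no moment condition on the channel (see Appendix B).

Both remaining theorems come from the next lemma. Let $\mathbf m(\mathbf W)=\sum_jp_j(\mathbf W)\boldsymbol\mu_j$.

**Lemma 4.** *Given $\mathbf V,\mathbf W\in\mathbb R^{2d\times 2d}$, let $t_i=\mathbf y^T(\mathbf V-\mathbf W)(\boldsymbol\mu_i-\mathbf m(\mathbf W))$, so that $\sum_ip_i(\mathbf W)t_i=0$. Then, for each $i$,*
$$
\ell_i(\mathbf V)\ge\ell_i(\mathbf W)-t_i, \tag{4}
$$
*with equality if and only if all the $t_j$ vanish.*

*Proof.* By (1), $p_i(\mathbf V)\propto p_i(\mathbf W)e^{t_i}$. Hence $p_i(\mathbf V)=p_i(\mathbf W)e^{t_i}/Z$, where
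$$
Z=\sum_jp_j(\mathbf W)\,e^{t_j}\ge\sum_jp_j(\mathbf W)(1+t_j)=1 .
$$
Take logarithms, and note that $e^t=1+t$ only at $t=0$. $\square$

**Theorem 5 (Convexity).** *The loss $\mathcal L$ is convex on $\mathbb R^{2d\times2d}$.*

*Proof.* Let $\mathbf W=\lambda\mathbf V+(1-\lambda)\mathbf V'$ with $0<\lambda<1$. Apply (4) to $\mathbf V$ and to $\mathbf V'$, and add with weights $\lambda$ and $1-\lambda$. The linear terms cancel because $\lambda(\mathbf V-\mathbf W)+(1-\lambda)(\mathbf V'-\mathbf W)=\mathbf 0$. Thus
$$
\lambda\ell_i(\mathbf V)+(1-\lambda)\ell_i(\mathbf V')\ge\ell_i(\mathbf W).
$$
Set $i=s_q$ and take expectations. $\square$

**Theorem 6 (Global minimality).** *For every $\mathbf V$ we have $\mathcal L(\mathbf V)\ge\mathcal L(\Sigma^{-1})$.*

*Proof.* Apply (4) with $\mathbf W=\Sigma^{-1}$ and $i=s_q$. By Lemma 1, $\mathbb E[t_{s_q}\mid\mathbf h,\mathbf y]=\sum_ip_i(\Sigma^{-1})t_i=0$. Therefore
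$$
\mathbb E[\ell_{s_q}(\mathbf V)\mid\mathbf h,\mathbf y]\ge\mathbb E[\ell_{s_q}(\Sigma^{-1})\mid\mathbf h,\mathbf y]. \tag{5}
$$
These conditional expectations are finite sums over $[S]$, so no integrability condition is needed. Both sides of (5) are nonnegative, and taking expectations proves the claim. $\square$

This completes the proof of the main result. Nothing above depends on the appendices.

## 4 COMPARISON WITH EARLIER PROOFS

To our knowledge, the proof of Kunde et al. is the only earlier one that covers all three statements. It is already elementary, so the gain here lies in the number of steps and tools.

| Step | Kunde et al. (2025) | Section 3 |
|---|---|---|
| Equal energies | A product of three block matrices | A unit scalar leaves a Hermitian form unchanged |
| Long-prompt limit | A random partition, a strong law for its sizes, and another along random index sets | One strong law along a fixed i.i.d. sequence |
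| Convexity | The gradient of log-sum-exp, the first-order convexity criterion, the log-sum inequality, and a composition rule | Two instances of (4), added together |
| Minimality | An entropy and KL decomposition, and nonnegativity of KL | Inequality (4) at $\Sigma^{-1}$, averaged |

The main saving is in the last two rows. In Lemma 4, $\log Z$ equals $D_{\rm KL}(p(\mathbf W)\,\|\,p(\mathbf V))$. So the two information inequalities quoted in the original proof are, as used there, both the statement $Z\ge1$. After centering, that statement takes one line to prove.

The limit in Lemma 2 can also be obtained by the method of Gabet et al. (2026). They carry out the Gaussian computation for each mixture component, and the resulting quadratic terms cancel when the covariances agree. Lemma 2 never evaluates the noise integral. It therefore holds for any i.i.d. additive noise whose moment generating function is finite everywhere. The optimization results of Gabet et al. concern a different, nonconvex parameterization.

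## 5 CONCLUSION

The posterior and the long-prompt output of the SAT both belong to the family (1), by Bayes' rule and the strong law respectively. Within that family, one inequality shows that the loss is convex and that the posterior minimizes it. This recovers the theorem of Kunde et al. with no added hypothesis. As in their work, the conclusion is asymptotic and concerns a single layer with a fixed value matrix.

## A Further Related Work

### A.1 Sources of the argument

The model, the family (1), and the statements of Lemmas 1 and 2 and Theorems 3, 5 and 6 are due to Kunde et al. So are the two cancellations, of the common energy in Lemma 1 and of the common noise factor in Lemma 2.

Applying the strong law directly to the numerator and denominator of (2) is the usual consistency argument for self-normalized importance sampling (Geweke, 1989). Gabet et al. (2026, Section 2) use it for attention.

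Lemma 4 is the classical tangent inequality for the log-partition function of an exponential family (see Wainwright and Jordan, 2008). Centering and using $e^t\ge1+t$ is the standard proof of Jensen's inequality for the exponential. We claim none of these devices as new. Our contribution is to arrange them so that the other steps of the original proof become unnecessary.

### A.2 Attention as a Bayes estimator

Smart et al. (2025) show that softmax attention converges to the Bayes denoiser when the context is noiseless and lies on a sphere. Boursier and Boyer (2025) give quantitative comparisons between finite and infinite prompts. Shen et al. (2025) study linear attention for Gaussian classes whose means have equal energy. They prove strict convexity through the Hessian, and show that the minimizer approaches a multiple of the inverse covariance.

## B Complements to the Main Result

Kunde et al. call $\Sigma^{-1}$ "the" global minimizer, and their proof establishes the inequality in Theorem 6. Uniqueness depends on the law of the channel, and the equality case of Lemma 4 settles it. Let $\mathcal D$ be the smallest linear subspace of $\mathbb R^{2d}$ that almost surely contains every difference $\boldsymbol\mu_i-\boldsymbol\mu_j$.

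**Proposition 7 (All minimizers).** *A matrix $\mathbf V$ minimizes $\mathcal L$ if and only if $\mathbf V-\Sigma^{-1}$ vanishes on $\mathcal D$. For every such $\mathbf V$, the output $p^N(\mathbf V)$ converges almost surely to the true posterior. The minimizer is unique if and only if $\mathcal D=\mathbb R^{2d}$.*

*Proof.* The minimum is finite, since $\mathcal L(\Sigma^{-1})\le\mathcal L(\mathbf 0)=-\sum_i\rho_i\log\rho_i$. So $\mathbf V$ is a minimizer exactly when (5) is an equality almost surely. By Lemma 4, this means that all the $t_i$ vanish almost surely. In that case $p(\mathbf V)=p(\Sigma^{-1})$, and Lemmas 1 and 2 give the convergence.

The $t_i$ have weighted mean zero, so they all vanish exactly when
$$
t_i-t_j=\mathbf y^T(\mathbf V-\Sigma^{-1})(\boldsymbol\mu_i-\boldsymbol\mu_j)=0\quad\text{for all }i,j .
$$
Given $\mathbf h$, the query $\mathbf y$ has a density, so it lies in any fixed hyperplane with probability zero. The display therefore holds almost surely if and only if $(\mathbf V-\Sigma^{-1})(\boldsymbol\mu_i-\boldsymbol\mu_j)=\mathbf 0$ almost surely for all $i,j$. This says that $\mathcal D\subseteq\ker(\mathbf V-\Sigma^{-1})$, and the uniqueness criterion follows. $\square$

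For example, suppose that $S\ge2$ and that the law of $\tilde{\mathbf h}$ has a nonzero absolutely continuous part, as under Rayleigh fading. The map $\tilde{\mathbf h}\mapsto\boldsymbol\mu_0-\boldsymbol\mu_1$ is a real-linear bijection, so $\mathcal D=\mathbb R^{2d}$ and the minimizer is unique. For signals $\pm1$ and a fixed nonzero channel, $\mathcal D$ is a line and uniqueness fails.

**Finiteness of the loss.** From (1),
$$
\ell_i(\mathbf W)=\log\sum_j\frac{\rho_j}{\rho_i}\,e^{\mathbf y^T\mathbf W(\boldsymbol\mu_j-\boldsymbol\mu_i)}\le\log\frac1{\rho_i}+2\|\mathbf W\|\,\|\mathbf y\|\,\|\mathbf h\| .
$$
Hence $\mathcal L$ is finite everywhere if $\mathbb E\|\mathbf h\|^2<\infty$. Without such a condition it need not be. For equally likely signals $\pm1$, we have $\ell_{s_q}(-\mathbf I)\ge2\mathbf y^T\boldsymbol\mu_{s_q}$, and the right side has mean $2\|\mathbf h\|^2$ given $\mathbf h$. So $\mathcal L(-\mathbf I)=\infty$ when $\mathbb E\|\mathbf h\|^2=\infty$. The proofs in Section 3 cover both cases.
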